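# A Short Proof for Two-Stage Chance-Constrained Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-stage chance-constrained shortest path problem, some edges are bought before the destination is known and the rest are bought afterwards at an inflated price. The possible destinations form an explicit list of scenarios, one terminal per scenario. We must serve scenarios of total probability at least $\rho$ and minimize the worst cost among those served. Goyal and Ravi gave an $O(\log k)$-approximation, where $k$ is the number of scenarios served by an optimal solution. Their proof is written for equal probabilities and equal inflation factors. It combines a structural theorem on near-optimal solutions with a charging argument repeated for $\log k$ rounds.

We give a short proof of the $O(\log k)$ bound for arbitrary probabilities and inflation factors, with the chance constraint satisfied exactly. We keep the weighted $k$-MST subroutine of the original. The rest of the analysis is one induction on a graph and one packing bound. When the inflation factors are equal, or within a constant ratio of each other, the same proof gives a constant factor. This answers a question of Goyal and Ravi in that setting.

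## 1 Introduction

A robust solution is judged by its worst scenario, so a single unlikely scenario can dictate its cost. A chance constraint lets the planner discard such scenarios, provided that those kept have total probability at least $\rho$. Goyal and Ravi [9] studied covering problems in this model. Their main algorithmic theorem [9, Theorem 3.6] is an $O(\log k)$-approximation for the two-stage chance-constrained shortest path problem (2-CCSPP).

To see the difficulty, suppose that one of $l$ equally likely terminals will have to be connected to a root $r$, and that $\rho=k/l$. With a single stage, we need a cheap rooted tree that *contains* $k$ terminals, which is a $k$-MST problem. With two stages, the tree only has to pass *near* $k$ terminals. A terminal can be near many vertices, so the value of a tree is no longer a sum over its vertices.

We restore additivity by moving each terminal to a nearby *hub* and solving the one-stage problem on the hubs. The task is to choose the hubs, without knowing the optimal solution, so that this one-stage problem has a cheap solution.

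### 1.1 Previous Work

The plan of clustering the terminals greedily and then solving a weighted $k$-MST problem is due to Goyal and Ravi [9]. Their analysis first applies a structural theorem of Dhamdhere et al. [4] to make the first stage a rooted tree. It extends this tree to cluster centers by charging to balls around terminals. One pass collects only half of the required weight, so the extension is repeated $\log k$ times. They treat equal probabilities and inflation factors, state that the argument extends to the general case, and ask for a constant factor. We know of no other proof of their theorem.

Our clustering rule comes from the algorithm of Charikar et al. [2] for $k$-center with outliers: choose the heaviest ball, but delete a larger one. The two cases in Lemma 2.1 adapt their analysis. Inamdar and Varadarajan [10] use this rule to move weight onto cluster centers. The closest statement to Lemma 2.1 is the construction of $(L,r)$-partitions by Anegg, Vargas Koch and Zenklusen [1], which builds on [3, 10] and matches clusters to any given set of centers. In our version, a separated set of representatives is produced by the induction itself.

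Packing disjoint balls is a standard lower bound for robust shortest paths without a chance constraint; see Golovin, Goyal and Ravi [8]. For that problem, Polishchuk and Sysikaski [13] gave a more direct analysis that avoids the structural theorem.

Garg gave a 3-approximation and later a 2-approximation for $k$-MST [5, 6], and Gholami et al. [7] recently went below 2. Johnson, Minkoff and Phillips [11] extended $k$-MST algorithms to vertex weights; see also [12].

### 1.2 Our Contributions

1. We give a simpler proof of the theorem of Goyal and Ravi. A short induction (Lemma 2.1) collects *all* of the required weight at once, so there are no rounds. A packing bound (Lemma 3.2) pays for it using an arbitrary optimal solution, so there is no structural theorem.

2. The proof covers arbitrary probabilities and inflation factors. It gives the ratio $O(1+\log\min\{k,\Delta\})$, where $\Delta$ is the ratio of the largest inflation factor to the smallest. In particular, the ratio is constant in the setting analyzed in [9].

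| Probabilities | Inflation factors | Goyal and Ravi [9] | Theorem 3.3 |
|---|---|---|---|
| equal | equal | $O(\log k)$ | $20$ |
| arbitrary | equal | extension asserted | $30$ |
| arbitrary | arbitrary | extension asserted | $30(1+\lceil\log k\rceil)$ |

Table 1: Approximation ratios for 2-CCSPP. All logarithms are base 2.

**Outline.** Section 2 proves the clustering lemma, which concerns only vertex-weighted graphs. Section 3 gives the algorithm and proves the theorem. Appendix A rederives the known weighted $k$-MST guarantee from the unweighted one.

## 2 Greedy Clustering

Let $H$ be a graph with nonnegative vertex weights $p$. Write $p(A)$ for the total weight of a set $A$, and $N[v]$ for the set consisting of $v$ and its neighbors.

**Algorithm.** Repeat the following until no vertex is left, always working in the remaining graph.

1. Choose a vertex $v$ that maximizes $p(N[v])$.
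2. Make the vertices within two hops of $v$ a *cluster* with *center* $v$, and delete them.

**Lemma 2.1** *Every set $J$ of vertices contains an independent set $X$ such that the clusters meeting $X$ have total weight at least $p(J)$.*

**Proof:** We use induction on the number of vertices; the empty graph is trivial. Let $K$ be the first cluster and $v$ its center. The other clusters are those formed by the algorithm on $H-K$. If $J\cap K=\emptyset$, we are done by induction.

Otherwise, let $x\in J\cap K$ be as few hops from $v$ as possible, and let $D=J\cap(K\cup N[x])$. We claim that $p(D)\le p(K)$.

- If $x\in N[v]$, then $N[x]\subseteq K$, so $D\subseteq K$.
- If $x\notin N[v]$, then $J$ avoids $N[v]$ by the choice of $x$. So $D\subseteq (K\setminus N[v])\cup N[x]$, and the choice of $v$ gives
$$p(D)\le p(K)-p(N[v])+p(N[x])\le p(K).$$

Apply induction to $J\setminus D$ in $H-K$ to obtain $X'$. Since $X'$ avoids $N[x]$, the set $X=X'\cup\{x\}$ is independent. The clusters meeting $X$ are $K$ and those meeting $X'$. Their total weight is at least $p(D)+p(J\setminus D)=p(J)$. ∎

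## 3 Two-Stage Chance-Constrained Shortest Paths

**Problem Definition.** The input is a connected undirected graph $G=(V,E)$ with edge costs $c\ge 0$, a root $r$, a reliability $\rho\in(0,1]$, and $l$ scenarios. Scenario $i$ has a terminal $t_i$, a probability $p_i$ and an inflation factor $\sigma_i>0$. All data are rational, and we scale the costs to be integers. Let $d$ denote shortest-path distance.

A solution consists of first-stage edges $F$, a set $I$ of scenarios with $p(I)\ge\rho$, and a simple path $P_i$ from $t_i$ to $r$ for each $i\in I$. We minimize
$$c(F)+\max_{i\in I}\ \sigma_i\,c(P_i\setminus F).$$

Fix an optimal solution $(F^*,I^*,(P_i)_{i\in I^*})$ with $k=|I^*|$ as small as possible. For equal probabilities, $k=\lceil\rho l\rceil$. Let $B$ be its worst second-stage cost, so that $\mathsf{OPT}=c(F^*)+B$. Put
$$\Delta=\sigma_{\max}/\sigma_{\min},\qquad h=1+\lceil\log\min\{k,\Delta\}\rceil .$$

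The only outside result we use is an algorithm for weighted $k$-MST. This is the one-stage problem, and it is also the subroutine in [9].

**Theorem 3.1 ([5, 6, 11]; see also Appendix A)** *Given rational vertex weights $w\ge0$ and a target $Q\le w(V)$, one can find in polynomial time a tree containing $r$, of weight at least $Q$, that costs at most 3 times as much as the cheapest such tree. The factor is 2 if the weights are polynomially bounded integers.*

### 3.1 Algorithm

Define the *radius* $R_i$ of scenario $i$ by rounding $B/\sigma_i$ up to a power $2^m$, $m\in\mathbb Z$. If $B=0$, let $R_i=0$. Then
$$c(P_i\setminus F^*)\le R_i\ \text{ for } i\in I^*,\qquad \sigma_iR_i\le 2B\ \text{ for all } i. \tag{1}$$

We may assume that the radii are known. Indeed, if $B>0$ then $\sigma_{\min}\le B\le\sigma_{\max}c(E)$, and raising $B$ to $\min_j\sigma_jR_j$ changes no radius. So it suffices to try, in place of $B$, zero and the polynomially many numbers $\sigma_j2^m$ in $[\sigma_{\min},\,2\sigma_{\max}c(E)]$. Each trial runs the following steps, and we keep the cheapest result.

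1. Call scenario $i$ *far* if $d(t_i,r)>2R_i$, and *near* otherwise. Let $H$ be the graph on the far scenarios in which distinct $i,j$ are adjacent when $R_i=R_j$ and $d(t_i,t_j)\le4R_i$.
2. Cluster $H$ as in Section 2, using the probabilities as weights. If $i$ lies in the cluster with center $v$, its *hub* is $s_i=t_v$. If $i$ is near, its hub is $s_i=r$.
3. Give each $u\in V$ the weight $w(u)=\sum_{i:\,s_i=u}p_i$. Use Theorem 3.1 to find a tree $T$ containing $r$ of weight at least $\rho$.
4. Buy $T$ in the first stage and select the scenarios whose hubs lie in $T$. If a selected scenario $i$ occurs, buy a shortest path from $t_i$ to $s_i$.

The selected scenarios have total probability $w(T)\ge\rho$, so every trial gives a feasible solution. A far scenario is at most two hops from its center in $H$, and adjacent scenarios have the same radius. A near scenario is within $2R_i$ of its hub. Hence
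$$d(t_i,s_i)\le 8R_i\quad\text{for all } i. \tag{2}$$

### 3.2 Analysis

**Lemma 3.2** *If $X\subseteq I^*$ is an independent set of $H$, then $\sum_{i\in X}R_i\le h\,c(F^*)$.*

**Proof:** Assume $X\ne\emptyset$ and $B>0$, since otherwise the sum is zero. We first show that the members of $X$ with any one radius $R$ contribute at most $c(F^*)$.

View each edge as a segment whose length is its cost. For each such member $i$, take the initial piece of $P_i$ of length $2R$, starting at $t_i$. It exists because $i$ is far. By (1), at least $R$ of its length lies in $F^*$. The pieces are disjoint, because a point common to those of $i$ and $j$ would give $d(t_i,t_j)\le4R$ and make $i,j$ adjacent. Summing over the pieces proves the claim.

There are at most $1+\lceil\log\Delta\rceil$ distinct radii, so the sum is at most $(1+\lceil\log\Delta\rceil)\,c(F^*)$. For the bound in terms of $k$, let $M$ be the largest radius in $X$; by the claim, $M\le c(F^*)$. Since $|X|\le k$, the members of radius at most $M/k$ contribute at most $M$ in total. The other members have at most $\lceil\log k\rceil$ distinct radii. So the sum is also at most $(1+\lceil\log k\rceil)\,c(F^*)$. ∎

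**Theorem 3.3** *For arbitrary probabilities and inflation factors, 2-CCSPP has a polynomial-time approximation algorithm with ratio*
$$30h\le 30\,(1+\lceil\log k\rceil).$$
*For equal probabilities, the ratio is $20h$. For equal inflation factors, $h=1$.*

**Proof:** Let $J$ be the set of far scenarios in $I^*$, and let $X\subseteq J$ be the independent set given by Lemma 2.1. Form a subgraph $G'$ by taking $r$ and, for each $i\in X$, the path $P_i$ and a shortest path from $t_i$ to $s_i$. This subgraph is connected. By (1), (2) and Lemma 3.2,
$$c(G')\le c(F^*)+\sum_{i\in X}(R_i+8R_i)\le 10h\,c(F^*).$$

The subgraph $G'$ contains the hub of every scenario whose cluster meets $X$. It also contains $r$, the hub of every near scenario. Its weight is therefore at least $p(J)+p(I^*\setminus J)\ge\rho$. So a spanning tree of $G'$ is feasible in Step 3, and $c(T)\le30h\,c(F^*)$.

By (1) and (2), the second-stage cost of any selected scenario $i$ is at most $8\sigma_iR_i\le16B$. The total cost is at most $30h\,c(F^*)+16B\le30h\cdot\mathsf{OPT}$.

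For equal probabilities, the weights $l\,w(u)$ are integers at most $l$. The factor 2 of Theorem 3.1 then applies, and 30 becomes 20. ∎

The logarithm enters only when Lemma 3.2 sums over different radii. We leave open whether a constant factor is possible when $\Delta$ is unbounded.

## A Weighted $k$-MST

Theorem 3.1 is known, and a reader who accepts it can skip this appendix. Because the target must be met exactly even for weights written in binary, we record a derivation by standard guessing and rounding. It uses only Garg's theorem [6]: a cheapest tree containing $r$ and at least a given number of vertices can be approximated within a factor 2 in polynomial time. Let $n=|V|$.

**Polynomially bounded integer weights.** We may take $Q$ to be a nonnegative integer. Attach $n\,w(v)$ zero-cost leaves to each vertex $v$, and ask for a rooted tree with at least $nQ+1$ vertices. A rooted tree of $G$ with weight at least $Q$ extends to such a tree at no cost. One with weight at most $Q-1$ extends to at most $n+n(Q-1)=nQ$ vertices. So the two problems are equivalent, and we obtain the factor 2.

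**Arbitrary weights.** Let $T^*$ be an optimal tree and $W$ its vertex set. We make three guesses, each from polynomially many values, and keep the cheapest feasible outcome.

Guess $\lambda=\max_{v\in W}d(r,v)$, which is at most $c(T^*)$. List the vertices within distance $\lambda$ of $r$ by nonincreasing weight, and guess the longest prefix $A$ of this list that lies in $W$. If $w(A)\ge Q$, apply the previous case with weight 1 on $A$, weight 0 elsewhere, and target $|A|$.

Otherwise the list has a next vertex $u$, with $u\notin W$ and $w(u)>0$. Let $L$ be the part of the list after $u$, so that $W=A\cup(W\cap L)$. Put $\delta=w(u)/n$ and
$$w'(v)=\begin{cases}n^2 & v\in A,\\ \lfloor w(v)/\delta\rfloor & v\in L,\\ 0&\text{otherwise.}\end{cases}$$
Each vertex of $L$ has $w'(v)\le n$, so $w'(L)<n^2$.

Guess the integer $w'(W)\le n^3$. The previous case gives a rooted tree $T$ with $w'(T)\ge w'(W)$ and $c(T)\le2c(T^*)$. Since $w'(L)<n^2$, this tree contains all of $A$. Hence $w'(T\cap L)\ge w'(W\cap L)$, and
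$$w(T\cap L)\ge\delta\,w'(W\cap L)\ge w(W\cap L)-n\delta=w(W\cap L)-w(u).$$
Add a shortest path from $r$ to $u$ and take a spanning tree. Its weight is at least $w(A)+w(T\cap L)+w(u)\ge w(W)\ge Q$, and its cost is at most $2c(T^*)+\lambda\le3c(T^*)$. ∎
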